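\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate,booktabs}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pb}{\bar p}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Sharp Variance Floor for Cross-World Risks\\ in Trials with Unmeasured Unblinding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent reanalysis of the Meis and PROLONG trials treated unblinding as a hidden mediator. It reported narrower confidence intervals for the cross-world risk $\psi=\E\{Y(1,M(0))\}$ than for the risk observed under treatment. We ask how narrow such intervals can be. For a binary outcome, under the proxy and bridge conditions of the hidden mediation model, we prove that the variance of the influence function is at least $\psi(1-\psi)-1/54$. This holds for all covariates, mediators, proxies, and propensity scores, and the constant $1/54$ is best possible. For each fixed allocation ratio we find the exact floor, which has order $\psi^{3/2}$ for rare outcomes. The same floor, evaluated at the absolute effect, is sharp for the natural direct effect. In randomized trials that follow the causal diagram of the reanalysis, the floor also gives finite-sample bounds for arbitrary estimators. Seven of the twelve reported within-trial intervals for cross-world risks imply a variance below the floor. The primary Meis interval would need at least 774 participants, whereas 443 were analyzed. The floor does not contradict the reported difference in direct effects.
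\end{abstract}

\section{Introduction}

The Meis trial found that 17-alpha-hydroxyprogesterone caproate lowered the risk of recurrent preterm birth \citep{meis}, and the larger PROLONG trial did not confirm this \citep{blackwell}. \citet{xu} asked whether unblinding explains the conflict. Neither trial recorded unblinding, so they used injection site reactions and prescriptions as proxies for it. Their estimates of the natural direct effect (NDE) and natural indirect effect (NIE) both rest on a cross-world risk: the risk under treatment if each participant kept the unblinding status that placebo would have produced.

One feature of their results prompted this work. In Meis, their 95\% confidence interval (CI) for the risk under treatment is $(0.307,0.418)$. Their CI for the cross-world risk is $(0.323,0.385)$, little more than half as wide. Yet the first risk is observed directly in the treated arm, while the second is recovered through an unmeasured variable. Could any configuration of covariates and proxies deliver this precision?

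Existing efficiency theory does not answer the question directly. \citet{tts} derived the efficiency bound for a measured mediator, and \citet{ghassami} derived the influence function and a local efficiency bound for a hidden one. These are the closest earlier results. Both depend on nuisance functions that a reader cannot recover from a published table. Work on weak proxies and ill-posed bridge equations describes laws near which Wald intervals fail \citep{smucler,graham}. Our question concerns the opposite extreme, namely the most favorable law.

A natural benchmark is an oracle who sees the cross-world outcome of all $n$ participants and reports the sample proportion, with variance $\psi(1-\psi)/n$. For an ordinary counterfactual risk, the bound of \citet{hahn} is never below the corresponding benchmark. For a cross-world risk this comparison turns out to be false. Treatment can move participants into the mediator levels at which the outcome is most variable. The treated arm then acts as a deliberately stratified sample, in the manner of \citet{neyman}.

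In this paper, we determine exactly how large the resulting gain can be for a binary outcome in the hidden mediation model. The per-participant variance can fall below the oracle's by any amount less than $1/54$, and by no more than $1/54$. Appendix~\ref{app:A} proves the floor for each allocation ratio and each value of the risk or the NDE. Appendix~\ref{app:B} constructs trials and estimators that approach it. Appendix~\ref{app:C} extends the bound to arbitrary estimators at finite sample sizes, for randomized trials that follow the causal diagram of \citet{xu}. To our knowledge, this is the first sharp variance bound for these estimands that can be evaluated without knowing any nuisance function.

\section{Methods}

\subsection{Data Source}

We use only the figures in Tables 1, 2, 4, 5, and 7 of \citet{xu}. They include twelve within-trial CIs for cross-world risks of delivery before 37 weeks. We have not examined the participant-level data or the code.

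\subsection{Statistical Analysis}

Fix one trial with $n$ independent and identically distributed participants. Let $X$ denote covariates, $A\in\{0,1\}$ assignment, $M$ the hidden mediator, $Z$ and $W$ its proxies, and $Y\in\{0,1\}$ the outcome. Write $p=p(X)=\Pr(A=1\mid X)$, $\pb=1-p$, and $v(u)=u(1-u)$. With $\psi(a,a')=\E\{Y(a,M(a'))\}$, the estimand is
\[
\theta=\psi(1,0)-c\,\psi(0,0),\qquad c\in\{0,1\}.
\]
Thus $\theta$ is the cross-world risk if $c=0$ and the NDE if $c=1$. Exchanging the arms covers $\psi(0,1)$.

Let $\delta(X)$ be the version of $\theta$ conditional on $X$, and let $h$ and $q$ be the outcome and treatment bridge functions. The CIs of \citet{xu} have the form $\widehat\theta\pm1.96\,\widehat\sigma/\sqrt n$, where $\widehat\sigma^2$ estimates the variance of the influence function
\begin{equation}
\label{eq:phi}
\phi=\frac{A}{p}\,q(Z,X)\{Y-h(W,X)\}+\frac{1-A}{\pb}\{h(W,X)-cY-\delta(X)\}+\delta(X)-\theta .
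\end{equation}
We minimize $\E\phi^2$ over all laws with a given $\theta$ that satisfy positivity, the two proxy independence conditions, and the bridge equations (Assumptions~\ref{as:proxy} and \ref{as:bridge} in Appendix~\ref{app:notation}). The mediator need not be binary.

To state the solution, define for $p\in(0,1)$
\[
t=\frac{\pb}{1+\sqrt{1-\pb^{\,2}}},\qquad u_p=\frac{t(1-t)}{2(1+t)},\qquad \gamma_p=\frac{t(1-t)^2}{8},
\]
and
\begin{equation}
\label{eq:V}
V_p(u)=
\begin{cases}
\dfrac{2u\sqrt{\pb u(p+\pb u)}-(1+\pb)u^2}{p\pb},&0\le u\le u_p,\\[8pt]
u(1-u)-\gamma_p,&u_p\le u\le 1-u_p,\\[2pt]
V_p(1-u),&1-u_p\le u\le1 .
\end{cases}
\end{equation}
The largest value of $\gamma_p$ is $1/54$. It occurs at $t=1/3$, where $p=2/5$ and $u_p=1/12$.

\section{Results}

Under Assumptions~\ref{as:proxy} and \ref{as:bridge}, and for any propensity score, Theorem~\ref{thm:floor} gives
\begin{equation}
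\label{eq:main}
\E\phi^2\ \ge\ |\theta|(1-|\theta|)-\frac1{54}.
\end{equation}
For a constant allocation probability $p$ and $0<|\theta|<1$, Theorems~\ref{thm:floor} and \ref{thm:sharp} give the exact value
\[
\inf \E\phi^2=V_p(|\theta|).
\]
Hence the constant in \eqref{eq:main} cannot be reduced at any $|\theta|\in[1/12,11/12]$. As $u\to0$, we have $V_p(u)\sim2u^{3/2}/\sqrt{p\pb}$, so the relative gain over the oracle is unbounded for rare cross-world outcomes.

The extremal trial is simple. Two fifths of the participants are treated, and there are two covariate strata. In the first, unblinding occurs in one third of the placebo arm and in nearly all of the treated arm. The risk under treatment is $1/4$ with unblinding and $0$ without it. The proxies reveal unblinding, and $W$ also predicts the outcome that treatment would produce. The cross-world risk in this stratum is $1/12$, and the variance approaches $25/432$. The oracle's variance is $33/432$, which is larger by $1/54$. The second stratum reverses the outcome under treatment. Mixing the two strata gives every risk between $1/12$ and $11/12$.

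Table~\ref{tab} applies \eqref{eq:main} to the reported CIs. To allow for rounding, we widen each CI by $0.0005$ at both ends. If the widened interval is $\mathcal C$, with half-width $r$, we compute
\[
n_{\min}=(1.96/r)^2\,\min_{u\in\mathcal C}\{v(u)-1/54\}.
\]
Suppose that $n<n_{\min}$ and that the assumptions hold. Then either the CI misses the true risk, or the reported variance is smaller than $\E\phi^2$. This situation arises for all six Meis intervals and for one PROLONG interval. In the primary Meis analysis the reported variance is about $0.11$, whereas the floor at the point estimate is $0.21$.

\begin{table}[ht]
\centering
\caption{Cross-world risks reported by \citet{xu}, and the smallest sample size compatible with each CI, rounded down. An asterisk marks $n<n_{\min}$. The sizes of the body mass index (BMI) subgroups were not reported.}
\label{tab}
\small
\begin{tabular}{lllrl}
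\toprule
Analysis&Estimand&Estimate (95\% CI)&$n$&$n_{\min}$\\
\midrule
\multicolumn{5}{l}{\textbf{Meis}}\\
All participants&$\psi(1,0)$&0.354 (0.323, 0.385)&443&774$^*$\\
All participants&$\psi(0,1)$&0.539 (0.503, 0.576)&443&633$^*$\\
Non-Hispanic Black&$\psi(1,0)$&0.335 (0.299, 0.371)&266&550$^*$\\
Non-Hispanic White&$\psi(1,0)$&0.350 (0.298, 0.401)&108&270$^*$\\
BMI $\ge25$&$\psi(1,0)$&0.358 (0.325, 0.391)&$<443$&686$^*$\\
BMI $<25$&$\psi(1,0)$&0.322 (0.289, 0.354)&$<443$&658$^*$\\
\midrule
\multicolumn{5}{l}{\textbf{PROLONG}}\\
All participants&$\psi(1,0)$&0.220 (0.200, 0.239)&1676&1355\\
All participants&$\psi(0,1)$&0.215 (0.193, 0.236)&1676&1086\\
Non-Hispanic Black&$\psi(1,0)$&0.331 (0.274, 0.387)&110&213$^*$\\
Non-Hispanic White&$\psi(1,0)$&0.194 (0.174, 0.215)&1340&1087\\
BMI $\ge25$&$\psi(1,0)$&0.262 (0.229, 0.295)&$<1676$&540\\
BMI $<25$&$\psi(1,0)$&0.196 (0.174, 0.218)&$<1676$&947\\
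\bottomrule
\end{tabular}
\end{table}

A different estimator would not close the gap. Suppose that the Meis law follows the diagram in Figure~1 of \citet{xu}, with $\psi(1,0)$ in the reported CI. Theorem~\ref{thm:finite} constructs a curve of laws through it, indexed by $\theta=\psi(1,0)\in[0.3,0.7]$. The following statements then hold at $n=443$, even for estimators $T$ that are given $M$.
\begin{enumerate}[(i)]
\item If $T$ is bounded and has the reported standard error at the true law, then its mean moves along the curve, at that law, at no more than $0.76$ times the rate of $\theta$.
\item Somewhere on the curve, the root mean squared error of $T$ is at least $0.0197$. The reported standard error is at most $0.0161$.
\item Somewhere on the curve, the interval $T\pm0.0315$ has coverage below $89.5\%$.
\end{enumerate}
Here (i) uses $\sqrt{443/774}<0.76$. Statements (ii) and (iii) use the fact that the constant $J$ of Theorem~\ref{thm:finite} is at most $443/(0.21-1/54)+25\pi^2<2561$.

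\section{Discussion}

For a binary outcome, the value of a cross-world risk already limits how precisely it can be estimated. A reader can check \eqref{eq:main} from an estimate, a CI, and a sample size. The check also applies to a measured mediator, by taking $Z=W=M$. We do not claim that $1/54$ is sharp in that smaller model.

Our findings do not overturn the conclusion of \citet{xu} that the direct effects differ between the trials. Their variance for the Meis NDE is about $0.80$, well above its floor of about $0.14$. However, their CIs for the NDE and NIE are built from the same estimated influence values as the CIs in Table~\ref{tab}, and so they merit recomputation. We cannot determine the cause of the discrepancy from the tables. One untested possibility is shrinkage of the treatment bridge: the true $q$ has mean one in the treated arm, whereas the norm penalty pulls its estimate toward zero.

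The floor describes the best case. Meeting it does not validate an interval, since weak proxies can make the true variance far larger. We have not treated the NIE, continuous outcomes, or effects standardized to another population. For interventional means with a treatment-induced confounder, Appendix~\ref{app:L} shows that the analogue of \eqref{eq:main} is false.

\appendix

\section{The variance floor}
\label{app:A}

\subsection{Additional notation and assumptions}
\label{app:notation}

All variables take values in standard Borel spaces. We write $\E_a$, $\Var_a$, and $\Cov_a$ for moments conditional on $A=a$ and $X$.

\begin{assumption}
\label{as:proxy}
The outcome is binary, $0<\Pr(A=1\mid M,X)<1$ almost surely, and
\[
Y\indep Z\mid A,M,X,\qquad W\indep(A,Z)\mid M,X .
\]
\end{assumption}

Let $\rho(M,X)$ be the density of the law of $M$ given $(A=1,X)$ with respect to its law given $(A=0,X)$. Then $0<\rho<\infty$ and $\E_0\rho=1$. Define
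\[
\nu_a=\E(Y\mid A=a,M,X),\qquad d=\nu_1-c\nu_0,\qquad \delta=\E_0d,\qquad \theta=\E\delta .
\]
Under the usual consistency and exchangeability conditions \citep[Assumption 2]{xu}, this $\theta$ equals the causal estimand of the main text. The proofs use only the displayed definition.

\begin{assumption}
\label{as:bridge}
The functions $h(W,X)$ and $q(Z,X)$ have finite second moments given $(A,M,X)$, and
\[
\E(h\mid M,X)=\nu_1,\qquad \E(q\mid A=1,M,X)=1/\rho .
\]
\end{assumption}

This is the latent form of the bridge equations. Their observed form says that $\nu_1-\E(h\mid M,X)$ has mean zero given $(Z,A=1,X)$, and that $1/\rho-\E(q\mid A=1,M,X)$ has mean zero given $(W,A=1,X)$. If these differences are square integrable, the two completeness conditions of \citet{ghassami} force them to vanish. For binary $M$, completeness says only that each proxy depends on $M$ given $(A,X)$. We do not require the bridges to be unique.

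Among our lower bounds, only Theorem~\ref{thm:finite} uses the next assumption. It is implied by the causal diagram of \citet[Figure 1]{xu}.

\begin{assumption}
\label{as:dag}
$(W,Y)\indep Z\mid A,M,X$.
\end{assumption}

\subsection{An extremal inequality}

Fix $p\in(0,1)$, and note that $\pb=2t/(1+t^2)$ and $p=(1-t)^2/(1+t^2)$. For $u\ge0$ define
\[
k=k(u)=\frac{\sqrt{\pb u}}{\sqrt{\pb u}+\sqrt{p+\pb u}}\in[0,\tfrac12),\qquad
G(u)=\frac p\pb\Bigl\{\frac{k^2}{\pb}-v(u)\Bigr\}.
\]
The map $k$ is increasing, with inverse
\begin{equation}
\label{eq:inv}
u=\frac{pk^2}{\pb(1-2k)} .
\end{equation}
Put $u_*=\pb/(1+\pb)$. Substitution in \eqref{eq:inv} gives $k(u_p)=t/(1+t)$ and $k(u_*)=u_*$. Since $t<\pb$, it follows that $u_p<u_*<1/2$. Rationalizing the denominator of $k$ gives
\begin{equation}
\label{eq:rat}
\frac{k^2}{\pb}=\frac{u(p+2\pb u)-2\sqrt{\pb}\,u^{3/2}(p+\pb u)^{1/2}}{p^2}.
\end{equation}
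Hence $v-G$ is the expression in the first line of \eqref{eq:V}.

\begin{lemma}
\label{lem:g}
The function $g_p=v-V_p$ is concave on $[0,1]$ and satisfies $0\le g_p(u)\le\min(u,1/54)$. Moreover, $g_p\ge G$ on $[0,u_*]$.
\end{lemma}

\begin{proof}
Differentiation using \eqref{eq:inv} gives
\[
G'(u)=\frac p\pb\Bigl\{\frac{(1-2k)^2}{p(1-k)}-(1-2u)\Bigr\}.
\]
The two terms in braces both equal $(1+t^2)/(1+t)$ at $u_p$, and both equal $p/(1+\pb)$ at $u_*$. So $G'$ vanishes at these two points. Also $G(0)=0$ and $G'(0+)=1$.

The third derivative of $u^{3/2}(p+\pb u)^{1/2}$ is $-\frac38p^3u^{-3/2}(p+\pb u)^{-5/2}$. By \eqref{eq:rat}, $G'$ is therefore strictly convex. It follows that $G'$ is positive and decreasing on $(0,u_p)$, and negative on $(u_p,u_*)$. The maximum of $G$ on $[0,u_*]$ is thus
\[
G(u_p)=\frac p\pb\Bigl\{\frac{t(1+t^2)}{2(1+t)^2}-\frac{t(2-t-t^3)}{4(1+t)^2}\Bigr\}=\frac p\pb\cdot\frac{t^2}4=\gamma_p .
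\]
So the cases in \eqref{eq:V} agree at their endpoints, and $g_p(u)=G\{\min(u,1-u,u_p)\}$. The claims follow from the shape of $G$ and from $t(1-t)^2\le4/27$.
\end{proof}

\begin{lemma}
\label{lem:key}
Let $N\in[0,1]$ and $R\ge0$ be random variables with $\E N=u$ and $\E R=1$. Then
\begin{equation}
\label{eq:key}
\frac{\Var N}{\pb}+\E\,\frac{v(N)}{\pb+pR}\ \ge\ V_p(u).
\end{equation}
If $0<u\le u_p$, then $\beta=u/k(u)$ lies in $(0,1)$, and equality holds when $(N,R)$ equals $(k(u),1/\beta)$ with probability $\beta$ and $(0,0)$ otherwise.
\end{lemma}

\begin{proof}
Let $\lambda=R/(\pb+pR)$ and $H=\E\{\lambda v(N)\}$. We have $1/(\pb+pR)=(1-p\lambda)/\pb$ and $\Var N+\E v(N)=v(u)$. The left side of \eqref{eq:key} therefore equals
\[
v(u)-\frac p\pb\{H-v(u)\}.
\]
Replacing $N$ by $1-N$ if necessary, we may assume $u\le1/2$. The case $u=0$ is trivial. By Lemma~\ref{lem:g}, it suffices to prove $H\le k^2/\pb$ when $0<u\le u_*$, and $H\le v(u)$ when $u_*\le u\le1/2$.

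\emph{Case 1: $0<u\le u_*$.} Two applications of the arithmetic--geometric mean inequality give
\[
\sqrt{(1-k)v(N)}\le\sqrt N\Bigl(1-\frac{k+N}2\Bigr)\le k^{3/2}+(1-2k)\sqrt N ,
\]
where the second step is $3k\sqrt N\le2k^{3/2}+N^{3/2}$. By the Cauchy--Schwarz inequality,
\[
(\pb+pR)\Bigl\{\frac{k^3R}{\pb}+\frac{(1-2k)^2N}{p}\Bigr\}\ge R\{k^{3/2}+(1-2k)\sqrt N\}^2\ge(1-k)R\,v(N).
\]
Divide by $\pb+pR$, take expectations, and use \eqref{eq:inv}:
\[
(1-k)H\le\frac{k^3}{\pb}+\frac{(1-2k)^2u}{p}=\frac{k^3+k^2(1-2k)}{\pb}=(1-k)\frac{k^2}{\pb}.
\]

\emph{Case 2: $u_*\le u\le1/2$.} Put $b=1-2u$. The condition on $u$ is equivalent to $0\le b\le p(1-u)$. We claim that
\begin{equation}
\label{eq:plane}
\lambda v(N)-b(N-u)\le v(u)(p+\pb R).
\end{equation}
If $\lambda\le b$, the left side is at most $bu\le pv(u)$, and the claim holds. Suppose $\lambda>b$, so that $R>0$. Maximizing the left side over real $N$ bounds it by $(\lambda+b^2/\lambda-2b^2)/4$. Since $4v(u)=1-b^2$, four times the right side of \eqref{eq:plane} minus four times this bound is
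\[
(p+\pb R-\lambda)-b^2\Bigl(p+\pb R+\frac1\lambda-2\Bigr)=\frac{\pb(R-1)^2}{R}\,(p\lambda-b^2).
\]
This is nonnegative because $b\le p$ and $b<\lambda$. Taking expectations in \eqref{eq:plane} gives $H\le v(u)$.

\emph{Equality.} By \eqref{eq:inv}, $\beta=pk/\{\pb(1-2k)\}$, which is less than one because $k<u_*$. Then $\pb\beta+p=p(1-k)/(1-2k)$. The stated law therefore has $H=\beta v(k)/(\pb\beta+p)=k^2/\pb$.
\end{proof}

The equality case has $\Var N>0$. Hence $V_p>0$ on $(0,u_p]$, and so on all of $(0,1)$.

\subsection{Lower bound for the influence function}

Both of our lower bounds pass through the quantity
\[
\Lambda=\Var\delta+\E\Bigl[\frac{\Var_0d}{\pb}+\E_0\,\frac{v(|d|)}{\pb+p\rho}\Bigr].
\]

\begin{lemma}
\label{lem:Lambda}
Under Assumption~\ref{as:proxy}, $\Lambda\ge v(|\theta|)-1/54$. If $p$ is constant, then $\Lambda\ge V_p(|\theta|)$.
\end{lemma}

\begin{proof}
Let $N=|d|$ and $U=\E_0N$, so that $\E U\ge|\theta|$. Since $\Var_0d\ge\Var_0N$,
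\[
\delta^2+\frac{\Var_0d}{\pb}=\E_0d^2+\frac p\pb\Var_0d\ \ge\ \E_0N^2+\frac p\pb\Var_0N=U^2+\frac{\Var_0N}{\pb}.
\]
Apply Lemma~\ref{lem:key} given $(A=0,X)$, with $R=\rho$. This gives
\[
\Lambda\ge\E\{U^2+V_{p(X)}(U)\}-\theta^2=\E\{U-g_{p(X)}(U)\}-\theta^2 .
\]
The first claim follows from $g_p\le1/54$. By Lemma~\ref{lem:g}, the function $u-g_p(u)$ is convex, nonnegative, and zero at $u=0$, so it is nondecreasing. For constant $p$, Jensen's inequality gives $\Lambda\ge|\theta|-g_p(|\theta|)-\theta^2=V_p(|\theta|)$.
\end{proof}

\begin{theorem}[Variance floor]
\label{thm:floor}
Under Assumptions~\ref{as:proxy} and \ref{as:bridge}, the function $\phi$ in \eqref{eq:phi} satisfies $\E\phi^2\ge v(|\theta|)-1/54$. If $p$ is constant, then $\E\phi^2\ge V_p(|\theta|)$.
\end{theorem}

\begin{proof}
We show that $\E\phi^2\ge\Lambda$. Given $(A=1,M,X)$, the variable $q$ is independent of $Y$ and, separately, of $h$. Thus $q(Y-h)$ has conditional mean zero, and
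\[
\E(\phi\mid A,M,X)=\frac{1-A}{\pb}(d-\delta)+\delta-\theta .
\]
Put $Q=\E\{q^2(Y-h)^2\mid A=1,M,X\}$ and $B=\Var(h-cY\mid A=0,M,X)$. Then
\begin{equation}
\label{eq:decomp}
\E\phi^2=\Var\delta+\E\Bigl[\frac{\Var_0d}{\pb}+\E_0\Bigl(\frac{\rho Q}{p}+\frac B\pb\Bigr)\Bigr].
\end{equation}

Now fix the value of $(M,X)$. Reweight the treated-arm law of $(Z,W,Y)$ in proportion to $q^2$. By the two independence statements above, this leaves the marginal laws of $W$ and of $Y$ unchanged. The marginal law of $W$ is also the same in both arms. We can therefore construct a triple $(W,Y_1,Y_0)$ in which $(W,Y_1)$ has the reweighted law and $(W,Y_0)$ has the placebo-arm law.

Let $C=\Var\{Y_1-h(W,X)\}$. Since $Y_1$ and $h$ both have mean $\nu_1$,
\[
Q=\E(q^2\mid A=1,M,X)\,C\ge C/\rho^2 .
\]
The variable $D=Y_1-cY_0$ is integer valued with mean $d$. Hence $\E D^2\ge|d|$, and $\Var D\ge v(|d|)$. Writing $D=(Y_1-h)+(h-cY_0)$ shows that $\Var D\le(\sqrt C+\sqrt B)^2$. By the Cauchy--Schwarz inequality,
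\[
\frac{\rho Q}p+\frac B\pb\ \ge\ \frac{C}{p\rho}+\frac B\pb\ \ge\ \frac{(\sqrt C+\sqrt B)^2}{\pb+p\rho}\ \ge\ \frac{v(|d|)}{\pb+p\rho}.
\]
Substitute this in \eqref{eq:decomp} and apply Lemma~\ref{lem:Lambda}.
\end{proof}

\paragraph{Remark.}
A variance of order $\psi(1,0)^{3/2}$ requires the outcome to be much more common in the treated arm than in the cross-world setting. To see this, take $c=0$. We have $1-1/(\pb+p\rho)\le\rho/4$, since the left side is nonpositive for $\rho\le1$ and at most $1-1/\rho$ for $\rho>1$. Also $\Var\delta+\E\{\Var_0d+\E_0v(d)\}=v(\theta)$. Under the assumptions of Theorem~\ref{thm:floor}, concavity of $v$ then gives
\[
\E\phi^2\ge v(\theta)-\tfrac14\E\{\E_1v(\nu_1)\}\ge v\{\psi(1,0)\}-\tfrac14v\{\psi(1,1)\}.
\]

\section{Examples}
\label{app:B}

\subsection{Trials that approach the floor}

\begin{theorem}[Sharpness]
\label{thm:sharp}
Let $p,u\in(0,1)$ and $\varepsilon>0$. There is a law with constant allocation probability $p$, with $X,M,Z\in\{0,1\}$ and $W\in\{0,1,2\}$, that has the following properties.
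\begin{enumerate}[(i)]
\item Assumptions~\ref{as:proxy}--\ref{as:dag} hold, both proxies are complete for $M$, and $\psi(1,0)=\mathrm{NDE}=u$.
\item For both estimands, $\E\phi^2\le V_p(u)+\varepsilon$.
\item For both estimands, $\phi$ is the influence function of a regular estimator. Near this law, the estimator is a smooth function of the observed cell frequencies. It is consistent at every nearby law on the same sample space that satisfies Assumption~\ref{as:proxy}.
\end{enumerate}
\end{theorem}

\begin{proof}
First let $u\le u_p$ and take $X$ constant. Let $k=k(u)$, let $\beta=u/k$, and let $\zeta>0$ be small. Set
\[
\Pr(M=1\mid A=0)=\beta,\qquad \Pr(M=1\mid A=1)=1-\zeta .
\]
With $Y^*\sim\mathrm{Bernoulli}(k)$ independent of $(A,M)$, put
\[
Z=M,\qquad W=M(1+Y^*),\qquad Y=AMY^* .
\]
Assumptions~\ref{as:proxy} and \ref{as:dag} hold, and completeness holds because each proxy determines $M$. Here $\nu_1=kM$ and $\nu_0=0$, so both estimands equal $\beta k=u$.

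Let $\rho_1=(1-\zeta)/\beta$ be the value of $\rho$ at $M=1$, and let $\alpha=\pb/(\pb+p\rho_1)$. Define
\[
q=1/\rho(Z),\qquad h=M\{k+\alpha(Y^*-k)\}.
\]
Then $h$ is a function of $W$, and Assumption~\ref{as:bridge} holds. In \eqref{eq:decomp}, $Q=B=0$ at $M=0$. At $M=1$,
\[
\frac{\rho_1Q}{p}+\frac B\pb=v(k)\Bigl\{\frac{(1-\alpha)^2}{p\rho_1}+\frac{\alpha^2}{\pb}\Bigr\}=\frac{v(k)}{\pb+p\rho_1}.
\]
By the equality case of Lemma~\ref{lem:key}, $\E\phi^2\to V_p(u)$ as $\zeta\to0$.

Replacing $Y$ by $A(1-MY^*)$ and $h$ by $1-h$ gives a mirror-image law, with estimand $1-u$ and the same variance. This covers values in $[1-u_p,1)$. For $u_p<u<1-u_p$, let one stratum of $X$ follow the law constructed for $u_p$, and let the other follow its mirror image. Choose the stratum probabilities so that $\E\delta=u$. Then \eqref{eq:decomp} converges to
\[
\Var\delta+\E\{v(\delta)-\gamma_p\}=v(u)-\gamma_p .
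\]
This proves (i) and (ii).

For (iii), hold the function $h$ fixed and consider the observed-data functional
\[
\Psi=\E\Bigl[\E_1Y+\frac{\Cov_1(Y,Z)}{\Cov_1(h,Z)}(\E_0h-\E_1h)-c\,\E_0Y\Bigr].
\]
The denominator is nonzero at the constructed law, so $\Psi$ is smooth in the cell probabilities nearby.

Take any nearby law with binary $M$ that satisfies Assumption~\ref{as:proxy}. Let $s_Y$ and $s_h$ be the slopes in $M$ of $\nu_1$ and of $\E(h\mid M,X)$. Then
\[
\Cov_1(Y,Z)=s_Y\Cov_1(M,Z),\qquad \Cov_1(h,Z)=s_h\Cov_1(M,Z),
\]
and $\E_0h-\E_1h=s_h(\E_0M-\E_1M)$. The expression in brackets is therefore $\E_0\nu_1-c\,\E_0Y=\delta$, so $\Psi=\theta$.

By the delta method, the plug-in estimator of $\Psi$ is regular and asymptotically linear. At the constructed law the ratio of covariances is one and $\E_1Y=\E_1h$. Differentiating $\Psi$ there gives \eqref{eq:phi}, with $q$ replaced by
\[
1+\frac{(\E_0h-\E_1h)(Z-\E_1Z)}{\Cov_1(h,Z)}=1+\frac{(\beta-1+\zeta)(Z-1+\zeta)}{\zeta(1-\zeta)} .
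\]
This equals $\beta/(1-\zeta)$ at $Z=1$ and $(1-\beta)/\zeta$ at $Z=0$, so it is $q$.
\end{proof}

\paragraph{Remarks.}
Replacing $Y$ by $1-Y$ in both arms gives sharpness for negative values of the NDE. Perfect proxies are not essential. A small amount of independent misclassification in $Z$ and $W$ preserves the assumptions and the estimand, and it changes the asymptotic variance of the plug-in estimator continuously.

\subsection{Failure of the floor with an intermediate confounder}
\label{app:L}

\citet[Appendices B.7 and C.5]{xu} also study the interventional mean $\mathcal J(1,0)$ with a measured treatment-induced confounder $L$. For constant $X$, their centered estimating function is
\[
\frac Ap\,q^L(Z,L)\{Y-h^L(W,L)\}+\frac Ap\{u^L(L)-\mathcal J(1,0)\}+\frac{1-A}{\pb}\{v^L(W)-\mathcal J(1,0)\}.
\]
Here $u^L$ averages $h^L$ over the placebo-arm law of $W$, and $v^L$ averages $h^L$ over the treated-arm law of $L$.

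Let $L$ and $M$ be binary, with all four combinations possible in each arm, and suppose that $\Pr(L=1\mid A=1)=\Pr(M=1\mid A=0)=1/2$. Set $Z=W=M$ and $Y=I(L\ne M)$. The proxy, completeness, and bridge conditions hold, with $h^L=I(L\ne W)$. Then $Y=h^L$ and $u^L=v^L=\mathcal J(1,0)=1/2$. The estimating function is identically zero, although the risk is $1/2$.

\section{Finite-sample bounds for arbitrary estimators}
\label{app:C}

\subsection{A curve of bounded information through every law}

The construction below follows the idea of a universal least favorable submodel \citep{vdl}. Because Lemma~\ref{lem:Lambda} holds at every law, it bounds the information along the whole curve. Part (ii) is then the van Trees inequality \citep{gill}. Part (iii) uses a tangent test function, of the kind found in the least informative distributions of \citet{huber}.

\begin{theorem}[Finite-sample bounds]
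\label{thm:finite}
Let $P$ satisfy Assumptions~\ref{as:proxy} and \ref{as:dag}, with constant $p$ and estimand $\theta_0$. Let $\mathcal I$ be a compact interval of length $\Delta$, with $\theta_0$ in its interior, on which $0<|\theta|<1$. There is a family $\{P_\theta:\theta\in\mathcal I\}$ with $P_{\theta_0}=P$, in which $P_\theta$ satisfies the same two assumptions, has allocation probability $p$ and estimand $\theta$, and has Fisher information at most $1/V_p(|\theta|)$. Put
\[
J=\frac{n}{\min_{\theta\in\mathcal I}V_p(|\theta|)}+\frac{4\pi^2}{\Delta^2}.
\]
Every estimator $T$ based on $n$ independent copies of $(X,A,M,Z,W,Y)$ satisfies the following.
\begin{enumerate}[(i)]
\item If $T$ is bounded, then $n\Var_PT\ge V_p(|\theta_0|)\,(\partial_\theta\E_{P_\theta}T|_{\theta=\theta_0})^2$.
\item $\sup_{\theta\in\mathcal I}\E_{P_\theta}(T-\theta)^2\ge1/J$.
\item For every $r>0$, $\displaystyle\inf_{\theta\in\mathcal I}P_\theta(|T-\theta|\le r)\le\frac34+\frac{9r^2J}{16\pi^2}$.
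\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: augmentation.} Given $(M,X)$, draw $W$ from its conditional law. Then draw $Y_0$ and $Y_1$ independently, with $Y_a$ following the law of $Y$ given $(W,M,X,A=a)$. Call the resulting kernel for $(W,Y_0,Y_1)$ by the name $K$. By Assumptions~\ref{as:proxy} and \ref{as:dag}, we recover $P$ by drawing $(X,A,M,Z)$, applying $K$, and setting $Y=Y_A$. Conversely, any kernel that depends only on $(M,X)$ produces a law with the required conditional independences. Put $D=Y_1-cY_0$. Then $\E(D\mid M,X)=d$, and $\sigma^2:=\Var(D\mid M,X)\ge v(|d|)$. We allow $T$ to use the augmented data.

\emph{Step 2: the curve.} Let $\ell=(\ell_1(x),\ell_2(m,x),\ell_3(m,x))$ be a triple of bounded measurable functions. Define a new law by three exponential tilts, each renormalized:
\begin{itemize}
\item tilt the law of $X$ by $e^{\ell_1}$;
\item tilt the law of $M$ given $(A=0,X)$ by $e^{\ell_2}$;
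\item tilt $K$ by $e^{\ell_3D}$.
\end{itemize}
Leave unchanged $p$, the law of $M$ given $(A=1,X)$, and the law of $Z$ given $(A,M,X)$. Positivity is preserved because the tilts are bounded. Using a subscript $\ell$ for quantities under the new law, consider the differential equation
\[
\frac{\mathrm d\ell}{\mathrm ds}=\Bigl(\delta_\ell,\ \frac{d_\ell}{\pb},\ \frac1{\pb+p\rho_\ell}\Bigr),\qquad \ell(0)=0 .
\]
Its right side is bounded by $1/\pb$. It is also Lipschitz in the supremum norm. Indeed, a change of size $\epsilon$ in $\ell$ multiplies each tilted density by a factor in $[e^{-2\epsilon},e^{2\epsilon}]$. It therefore changes $d_\ell$, $\delta_\ell$, and $\log\rho_\ell$ by $O(\epsilon)$ uniformly, and $1/(\pb+p\rho)$ is Lipschitz in $\log\rho$. The Picard--Lindel\"of theorem gives a solution for all real $s$ that is continuously differentiable in the supremum norm. This justifies the differentiations under the integral sign below.

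\emph{Step 3: the information.} With all quantities evaluated at $\ell(s)$, the score for $s$ is
\[
(\delta-\theta)+\frac{1-A}{\pb}(d-\delta)+\frac{D-d}{\pb+p\rho}.
\]
The three terms are orthogonal. The law of $M$ given $X$ has density $\pb+p\rho$ with respect to its law given $(A=0,X)$. Hence the Fisher information for $s$ is
\[
I(s)=\Var\delta+\E\Bigl[\frac{\Var_0d}{\pb}+\E_0\,\frac{\sigma^2}{\pb+p\rho}\Bigr]\ \ge\ \Lambda\ \ge\ V_p(|\theta(s)|).
\]
Differentiating the three layers of $\theta=\E[\E_0\{\E(D\mid M,X)\}]$ gives
\[
\theta'(s)=\Cov(\delta,\ell_1')+\E\{\Cov_0(d,\ell_2')\}+\E\{\E_0(\ell_3'\sigma^2)\}=I(s).
\]
While $\theta(s)\in\mathcal I$, this derivative is bounded away from zero. So $\theta(s)$ sweeps out $\mathcal I$, and we may use $\theta$ as the parameter. The information for $\theta$ is $I(s)/\theta'(s)^2=1/I(s)\le1/V_p(|\theta|)$. Part (i) is now the Cram\'er--Rao inequality.

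\emph{Step 4: risk and coverage.} Let $f_\theta(o)$ be the density of the augmented sample with respect to its law at $\theta_0$. Let $\theta_{\mathrm{mid}}$ be the midpoint of $\mathcal I$. Define
\[
F(\theta,o)=\sqrt{2/\Delta}\,\cos\{\pi(\theta-\theta_{\mathrm{mid}})/\Delta\}\sqrt{f_\theta(o)}
\]
for $\theta\in\mathcal I$, and $F=0$ otherwise. Double integrals are over $(\theta,o)$. We have $\iint F^2=1$. Because the score has mean zero, we also have $4\iint(\partial_\theta F)^2\le J$. Integration by parts in $\theta$ gives
\[
1=-2\iint(\theta-T)F\,\partial_\theta F\le\Bigl\{J\iint(\theta-T)^2F^2\Bigr\}^{1/2}
\]
whenever the last integral is finite. This proves (ii).

For (iii), let $\omega=\pi/(3r)$. Set $\chi(y)=\omega\tan(\omega y)$ for $|y|\le r$, and extend $\chi$ continuously by constants. Then $\chi'-\chi^2$ equals $\omega^2$ for $|y|<r$ and $-3\omega^2$ for $|y|>r$. Let $\kappa$ be the integral of $F^2$ over $\{|T-\theta|\le r\}$, which is a weighted average of the coverage probabilities. Integration by parts gives
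\[
0\le\iint\{\partial_\theta F+\chi(\theta-T)F\}^2=\iint(\partial_\theta F)^2-\omega^2\{\kappa-3(1-\kappa)\}.
\]
Hence $\omega^2(4\kappa-3)\le J/4$, which proves (iii).
\end{proof}

Taking $\Delta\to0$ with $n\Delta^2\to\infty$ in (ii) shows that the local asymptotic minimax risk, scaled by $n$, is at least $V_p(|\theta_0|)$ at every such $P$.

\subsection{Relation to the identified model}

Theorem~\ref{thm:finite} does not assert that bridge functions exist at every point of the curve. This costs nothing in the setting of \citet{xu}, where $M$ is binary and each proxy has finitely many levels, at least two.

Fix $P_\theta$ and $\epsilon\in(0,1)$, and choose distinct levels $w_0,w_1$ of $W$. Consider the values of $X$ at which the laws of $W$ given $M=0$ and $M=1$ are within total variation distance $\epsilon/2$. At those values, replace $W$ by $w_M$ with probability $\epsilon$, independently of everything else. The two laws are then at distance at least $\epsilon/2$ for every $X$. Modify $Z$ in the same way within levels of $(A,X)$.

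These changes preserve $p$, $\theta$, and Assumptions~\ref{as:proxy} and \ref{as:dag}, and they move the law by at most $2\epsilon$ in total variation. Both proxies are now complete. A bounded outcome bridge exists for each arm: take an affine function of the indicator of a set that separates the two laws of $W$ by at least $\epsilon/2$.

For fixed $n$, coverage is continuous in total variation. So is the mean squared error once $T$ is truncated to $[-1,1]$, and truncation does not increase that error. Letting $\epsilon\to0$ shows that parts (ii) and (iii) remain true when the supremum and infimum are taken over the identified laws in any total variation neighborhood of the curve.

\end{document}
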